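# A Cutting Plane Method for Nonconvex Nonsmooth Minimization: Counterexamples and a Short Convergence Proof for a Corrected Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Karmitsa, Tanaka Filho and Herskovits on their cutting plane method asserts that every accumulation point is stationary. We show that this theorem is false as stated. With all of its assumptions satisfied, the method can converge to a nonstationary point of a smooth function of one variable, or of a convex polyhedral function of two variables. We then prove the asserted conclusion for a modified method, for every locally Lipschitz function and arbitrary subgradients, under the original bounds on the algorithm's matrices and multipliers. The modified method keeps the original search direction. It changes the rules for serious and null steps, stays at a fixed height above the graph, and has a derivative-free fallback that suitable subgradients never trigger. The proof rests on the observation that the search direction is essentially that of the second-order perceptron.

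**Keywords:** Nonsmooth optimization, cutting planes, feasible direction interior point methods, counterexamples, second-order perceptron.

## 1 Introduction

This note concerns the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{P}$$

where $f$ is locally Lipschitz. Karmitsa, Tanaka Filho and Herskovits [8] treat (P) by minimizing $z$ subject to $f(x)\le z$. They approximate the constraint by cutting planes and compute directions with the feasible direction interior point algorithm, FDIPA [6]. Two linear systems thus take the place of the quadratic program of a bundle method. Their method extends one for convex functions [7]. Its main result, Theorem 4.16 of [8], states that $0\in\partial f(x^*)$ at every accumulation point $(x^*,z^*)$ of the iterates.

Our aim was a simpler proof of that theorem. **We cannot give one, because the theorem is false as stated** (Theorem 5.1). There are two independent obstructions. A cut taken far away can pass through the limit point, and the origin can be an affine combination of the subgradients in the bundle without being a convex combination. We know of no earlier correction.

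What we prove instead is the same conclusion for a modified algorithm (Theorem 4.4). The class of functions, the freedom in choosing subgradients, and the direction finding step are unchanged. The linear independence assumption of [8] is not needed.

The argument in [8] tries to obtain a convex combination of subgradients from the multipliers of the linear systems, and so must control their signs. We use the weights $\lambda_i/|g_i|$, which are positive by construction. One estimate shows that the resulting average of the subgradients tends to zero as cuts accumulate. That estimate adapts the mistake bound for the second-order perceptron of Cesa-Bianchi, Conconi and Gentile [2].

The other ingredients are also known. Testing the slope of a new subgradient is standard in nonconvex bundle methods [9], as is shifting a cut downward [10]. Proving a uniform decrease near each nonstationary point follows Polak [11]. Our fallback polls a dense set of directions, as in direct search [1]. Greenstein and Hallak [5] add a random step of this kind to an arbitrary method. Polling at every pass would force stationarity regardless of the cuts. Here it is used only when a subgradient fails the slope test, and it can always be avoided by a suitable choice of subgradient.

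Section 2 fixes notation, and Section 3 states the original and modified algorithms. Section 4 proves convergence of the latter. Section 5 gives the counterexamples, and Section 6 concludes. Statement numbers from [8] refer to its preprint version.

## 2 Background

### 2.1 Preliminaries

We write $\partial f$ for the Clarke subdifferential and $B(x;r)$ for an open ball. A point $x$ is *stationary* if $0\in\partial f(x)$. We use the following facts [3, Propositions 2.1.2 and 2.1.5, Theorem 2.3.7].

* The set $\partial f(x)$ is nonempty, convex and compact, and $\partial f$ is upper semicontinuous. If $f$ is $L$-Lipschitz near $x$, every $s\in\partial f(x)$ has $\|s\|\le L$.
* (Lebourg's mean value theorem.) For any $x,y$ there are $\bar y\in[x,y]$ and $s\in\partial f(\bar y)$ with $f(y)-f(x)=s^T(y-x)$.

### 2.2 The FDIPA Direction

Fix a point $(x,z)$ with $z>f(x)$, and let $e=(0,\dots,0,1)\in\mathbb R^{n+1}$. A *cut* is an affine function on $\mathbb R^{n+1}$ with gradient $a_i=(s_i,-1)$ and value $g_i<0$ at $(x,z)$. A *bundle* is a list of $l$ cuts, each with a number $\lambda_i>0$.

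Given a symmetric positive definite matrix $S$, FDIPA solves

$$Sd_\alpha+\sum_i\lambda_{\alpha,i}a_i=-e,\qquad \lambda_ia_i^Td_\alpha+g_i\lambda_{\alpha,i}=0\quad(i\le l), \tag{1}$$

$$Sd_\beta+\sum_i\lambda_{\beta,i}a_i=0,\qquad \lambda_ia_i^Td_\beta+g_i\lambda_{\beta,i}=-\lambda_i\quad(i\le l). \tag{2}$$

With parameters $\varrho>0$ and $\nu\in(0,1)$, the search direction is

$$d=(u,\zeta)=d_\alpha+\rho d_\beta,\qquad 
\rho=\begin{cases}\min\left\{\varrho\|d_\alpha\|^2,\ \dfrac{(\nu-1)e^Td_\alpha}{e^Td_\beta}\right\}&\text{if }e^Td_\beta>0,\\[2mm] \varrho\|d_\alpha\|^2&\text{otherwise.}\end{cases} \tag{3}$$

Here $u\in\mathbb R^n$ and $\zeta\in\mathbb R$. The longest step allowed by the cuts is

$$\bar t=\sup\{t\ge0:\ g_i+t\,a_i^Td\le0\ \text{ for all } i\}.$$

The linearization error of $s\in\partial f(y)$ is $\alpha(y,s)=f(x)-f(y)-s^T(x-y)$.

## 3 Method

Both algorithms have further parameters $\mu\in(0,1)$ and $t_{\max}>0$. Iteration $k$ starts at $(x,z)=(x^k,z^k)$ and ends when the next iterate is defined. The matrix $S$ is chosen at the start of an iteration, and $\lambda_i$ is chosen when cut $i$ is added. Neither changes during the iteration. We omit stopping tests, since the theorem at issue concerns the full sequence.

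**Algorithm 3.1** (the method of [8]).

1. Start a new bundle with $s_1\in\partial f(x)$ and $g_1=f(x)-z$.
2. Compute $d$ from (1)–(3).
3. Put $t=\min\{t_{\max},\bar t\}$ and $(y,w)=(x,z)+\mu td$. If $w\le f(y)$, go to Step 6.
4. If $f(y)\le f(x)$, set $(x^{k+1},z^{k+1})=(y,w)$ and end the iteration.
5. Otherwise set $(x^{k+1},z^{k+1})=(x,z+\mu g_1)$ and end the iteration.
6. (*Null step.*) Take $s\in\partial f(y)$. While $\alpha(y,s)<g_1/2$, move $y$ toward $x$ and recompute $s$. Add the cut with subgradient $s$ and value $g_1-\alpha(y,s)$, and go to Step 2.

The backtracking rule in Step 6 is never invoked in our counterexamples, so its details do not matter.

The modified method uses a number $\delta>0$ and a sequence of unit vectors $v_1,v_2,\dots$ that accumulates at every unit vector of $\mathbb R^n$. It keeps $z^k=f(x^k)+\delta$ throughout.

**Algorithm 3.2** (the modified method).

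1. (*First cut.*) Start a new bundle with $s_1\in\partial f(x)$ and $g_1=-\delta$. Set $l=1$ and $m=0$.
2. (*Direction.*) Compute $d=(u,\zeta)$ from (1)–(3), and put $j=l+m$.
3. (*Serious step.*) Put $t=\min\{t_{\max}/j,\bar t\}$ and $y=x+\mu tu$. If
$$f(y)\le f(x)+\mu t\zeta/j, \tag{4}$$
set $x^{k+1}=y$ and end the iteration.
4. (*Null step.*) Take any $\bar y\in[x,y]$ and any $s\in\partial f(\bar y)$. If
$$s^Tu\ge\zeta/j, \tag{5}$$
add the cut with $s_{l+1}=s$ and $g_{l+1}=-\delta-\max\{\alpha(\bar y,s),-\delta/2\}$, increase $l$ by one, and go to Step 2.
5. (*Fallback.*) Otherwise increase $m$ by one. If $f(x+v_m/m)\le f(x)-1/m^2$, set $x^{k+1}=x+v_m/m$ and end the iteration. If not, go to Step 2.

Thus $j$ counts the passes through Step 2 in the current iteration, and every cut has $g_i\le-\delta/2$.

**Remark 3.1.** Step 5 can always be avoided. If (4) fails, any $s$ with $s^T(y-x)\ge f(y)-f(x)$ satisfies (5). By Lebourg's theorem, such a subgradient exists at some point of $[x,y]$. If $f$ is convex, every $s\in\partial f(y)$ qualifies. For general $f$ and *arbitrary* subgradients, Step 5 cannot simply be dropped (Proposition 5.2).

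## 4 Convergence Analysis

We first solve the linear systems explicitly. We then show that a long bundle has a small weighted average, and deduce that Algorithm 3.2 makes a uniform decrease near each nonstationary point. The two assumptions are those with the same numbers in [8], and they restrict only the user's choices.

**Assumption 4.1.** There are $\omega_1,\omega_2>0$ such that $\omega_1I\preceq S\preceq\omega_2I$ in every iteration.

**Assumption 4.2.** There are $\lambda^I,\lambda^S,g_{\max}>0$ such that every cut has $0<\lambda_i\le\lambda^S$, and $\lambda_i\ge\lambda^I$ whenever $g_i\ge-g_{\max}$.

The last condition is printed in [8] as $g_i\ge g_{\max}$. No cut satisfies that inequality, so we have restored the minus sign.

Let $A$ be the leading $n\times n$ block of $S$, and let $p$ consist of the first $n$ entries of its last column. Then $\omega_1I\preceq A\preceq\omega_2I$ and $\|p\|\le\omega_2$. Define

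$$c_i=\frac{\lambda_i}{|g_i|},\qquad H=S+\sum_{i\le l}c_ia_ia_i^T,\qquad M_l=A+\sum_{i\le l}c_is_is_i^T,\qquad b_l=\sum_{i\le l}c_is_i.$$

**Lemma 4.1.** *Under Assumption 4.1, for any bundle the systems (1) and (2) have unique solutions, with*
$$d_\alpha=-H^{-1}e,\qquad d_\beta=e-H^{-1}Se.$$
*Moreover $\rho>0$, and*
$$\|d\|\le D:=\frac1{\omega_1}+\frac{\varrho}{\omega_1^2}\Bigl(1+\frac{\omega_2}{\omega_1}\Bigr),\qquad \zeta\le-\frac{\nu}{\|H\|}<0, \tag{6}$$
$$M_lu=-(\rho+|\zeta|)\,b_l+|\zeta|\,p. \tag{7}$$

*Proof.* Since $g_i<0$, the second equations in (1) and (2) give $\lambda_{\alpha,i}=c_ia_i^Td_\alpha$ and $\lambda_{\beta,i}=c_i(a_i^Td_\beta+1)$. Substituting, and using $a_i^Te=-1$, we obtain
$$Hd_\alpha=-e,\qquad Hd_\beta=-\sum_ic_ia_i=(H-S)e.$$
As $H\succeq\omega_1I$, this proves the formulas for $d_\alpha$ and $d_\beta$. In particular $e^Td_\alpha<0$, so $0<\rho\le\varrho/\omega_1^2$, and $\|d\|\le D$ follows.

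In both cases of (3) we have $\rho\,e^Td_\beta\le(\nu-1)e^Td_\alpha$. Hence $\zeta\le\nu e^Td_\alpha=-\nu e^TH^{-1}e\le-\nu/\|H\|$.

Finally, the first $n$ rows of $Hd=-e-\rho\sum_ic_ia_i$ read $M_lu+\zeta p-\zeta b_l=-\rho b_l$, which is (7). ∎

When $p=0$, (7) says that $-u$ is a positive multiple of $M_l^{-1}b_l$. This is essentially the weight vector of the second-order perceptron, and (5) says that $s$ is nearly misclassified by it. The next proof follows [2], with extra terms for $p$ and for the tolerance in (5).

**Lemma 4.2.** *Let Assumptions 4.1 and 4.2 hold, and let $L>0$. There is a constant $C$ such that every bundle of $l\ge2$ cuts built by Algorithm 3.2, with all $\|s_i\|\le L$, satisfies*
$$\|b_l\|\le C\,l^{3/4}(\log l)^{1/4}.$$

*Proof.* Below, $C$ denotes constants that depend only on $n,L,\delta,\omega_1,\omega_2,\lambda^S$. We have $c_i\le\bar c:=2\lambda^S/\delta$, and therefore $\omega_1I\preceq M_i$ and $\|M_i\|\le Ci$. Put
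$$P_i=b_i^TM_i^{-1}b_i,\qquad q_i=c_{i+1}\,s_{i+1}^TM_i^{-1}s_{i+1}.$$
Both $P_1$ and all the $q_i$ are at most $C$.

Fix $i<l$, write $s=s_{i+1}$ and $c=c_{i+1}$, and let $(u,\zeta)$ be the direction computed from the first $i$ cuts. The subgradient $s$ passed (5) with some $j\ge i$, so $-s^Tu\le|\zeta|/i$. Multiplying (7) by $s^TM_i^{-1}$ gives
$$s^TM_i^{-1}b_i=\frac{-s^Tu+|\zeta|\,s^TM_i^{-1}p}{\rho+|\zeta|}\le\frac1i+|s^TM_i^{-1}p|.$$
By the Cauchy–Schwarz inequality, $c\,|s^TM_i^{-1}p|\le\omega_2\sqrt{\bar c\,q_i/\omega_1}$. Since $M_{i+1}^{-1}\preceq M_i^{-1}$ and $b_{i+1}=b_i+cs$,
$$P_{i+1}\le P_i+2c\,s^TM_i^{-1}b_i+c\,q_i\le P_i+C\Bigl(\frac1i+\sqrt{q_i}\Bigr). \tag{8}$$

Next, $\det M_{i+1}=(1+q_i)\det M_i$. As the $q_i$ are bounded,
$$\sum_{i<l}q_i\le C\sum_{i<l}\log(1+q_i)=C\log\frac{\det M_l}{\det M_1}\le C\log l.$$
Summing (8) and applying Cauchy–Schwarz again yields $P_l\le C\sqrt{l\log l}$. Therefore
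$$\|b_l\|^2\le\|M_l\|\,P_l\le C\,l^{3/2}(\log l)^{1/2}.\qquad ∎$$

**Lemma 4.3.** *Let Assumptions 4.1 and 4.2 hold, let $\delta<g_{\max}$, and suppose $0\notin\partial f(x^*)$. There are $r,\kappa>0$ with the following property. If $x^k\in B(x^*;r)$, then iteration $k$ of Algorithm 3.2 ends, and $f(x^{k+1})\le f(x^k)-\kappa$.*

*Proof.* Let $L>0$ be a Lipschitz constant of $f$ on $B(x^*;2+t_{\max}D)$. By separation and upper semicontinuity, there are a unit vector $v$, $\gamma>0$ and $r\in(0,1)$ such that $\delta+2Lr\le g_{\max}$ and
$$s^Tv\le-2\gamma\qquad\text{for all } s\in\partial f(y),\ y\in B(x^*;2r). \tag{9}$$
Let $x=x^k\in B(x^*;r)$. By (6), every subgradient in the bundle is taken within distance $t_{\max}D$ of $x$, so it has norm at most $L$. None of the constants chosen below depends on $k$.

*The number of cuts is bounded.* Fix an integer $i_0\ge t_{\max}D/r$. For $i>i_0$, cut $i$ is created in a pass with $j\ge i_0$, so it is taken within distance $r$ of $x$. Hence $s_i^Tv\le-2\gamma$ by (9). Its linearization error is at most $2Lr$, so $|g_i|\le g_{\max}$ and $c_i\ge\lambda^I/g_{\max}$. For $l>i_0$ we obtain
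$$\|b_l\|\ge-v^Tb_l\ge\frac{2\gamma\lambda^I}{g_{\max}}(l-i_0)-i_0\bar cL.$$
This grows linearly in $l$, while the bound in Lemma 4.2 is sublinear. Thus $l\le l_0$ for some constant $l_0$.

*The number of fallback steps is bounded.* Choose $m_0$ with $1/m_0<\min\{r,\gamma\}$ and $L\|v_{m_0}-v\|\le\gamma$. By Lebourg's theorem and (9),
$$f(x+v_{m_0}/m_0)-f(x)\le-\gamma/m_0\le-1/m_0^2.$$
So Step 5 ends the iteration if $m$ reaches $m_0$.

*The decrease is uniform.* The two bounds show that the iteration ends with $j\le J:=l_0+m_0$. If it ends in Step 5, $f$ decreases by at least $1/m_0^2$. If it ends in Step 3, then (6) and $g_i\le-\delta/2$ give
$$|\zeta|\ge\frac{\nu}{\omega_2+l_0\bar c\,(L^2+1)},\qquad t\ge\min\Bigl\{\frac{t_{\max}}J,\ \frac{\delta}{2D\sqrt{L^2+1}}\Bigr\}.$$
By (4), $f$ decreases by at least $\mu t|\zeta|/J$, which is bounded below by a positive constant. ∎

**Theorem 4.4.** *Let $f$ be locally Lipschitz. Run Algorithm 3.2 under Assumptions 4.1 and 4.2, with $0<\delta<g_{\max}$ and with arbitrary choices of subgradients.*

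1. *If some iteration $k$ does not end, then $0\in\partial f(x^k)$.*
2. *Otherwise $f(x^k)$ is strictly decreasing, and $0\in\partial f(x^*)$ for every accumulation point $x^*$ of $\{x^k\}$. An accumulation point exists if $\{x: f(x)\le f(x^1)\}$ is compact.*

*Proof.* Part 1 is Lemma 4.3 with $x^*=x^k$. In Part 2, Steps 3 and 5 both decrease $f$ strictly, so the iterates remain in the level set. If $x^*$ is an accumulation point, then $f(x^k)\downarrow f(x^*)$, and hence $f(x^k)-f(x^{k+1})\to0$. Infinitely many iterates lie in each ball around $x^*$, so Lemma 4.3 excludes $0\notin\partial f(x^*)$. ∎

## 5 Counterexamples

### 5.1 The Original Method

Besides Assumptions 4.1 and 4.2, Theorem 4.16 of [8] makes two assumptions. The level set $\{x:f(x)\le f(x^1)\}$ is compact, and the cuts active at any point of the epigraph have linearly independent gradients.

**Theorem 5.1.** *Fix any $\varrho,t_{\max}>0$ and $\nu,\mu\in(0,1)$, and take $S=I$ and all $\lambda_i=1$. In each of the following classes there are a function, a starting point and a choice of subgradients such that all four assumptions hold and Algorithm 3.1 generates an infinite sequence $(x^k,z^k)\to(0,0)$ with $0\notin\partial f(0)$:*

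*(a) $C^\infty$ functions on $\mathbb R$;*

*(b) convex polyhedral functions on $\mathbb R^2$.*

*Proof.* Assumptions 4.1 and 4.2 are clear. Since $S=I$, Lemma 4.1 gives $d=\rho e+(1+\rho)d_\alpha$.

**(a)** Put $\theta=\mu\min\{1,t_{\max}/3\}$. Take any $C^\infty$ function with
$$f(x)=-x\quad(x\le\theta/2),\qquad f(x)=x\quad(x\ge\theta).$$
Its level sets are compact, and $f'(0)=-1$. Start at $(0,\theta)$, and suppose that $(x^k,z^k)=(0,z)$ with $0<z\le\theta$.

In the first pass, $a_1=(-1,-1)$ and $g_1=-z$. Thus
$$d_\alpha=\frac{(1,\,-1-z)}{2+z},\qquad u=\frac{1+\rho}{2+z}\ge\frac13,\qquad a_1^Td=zu-\rho<zu.$$
It follows that $\bar t\ge1/u$, and so $y=\mu tu\ge\theta$. Hence $f(y)=y\ge z>w$, and a null step occurs. Here $s=1$ and $\alpha(y,s)=0$, so there is no backtracking. The new cut has $a_2=(1,-1)$ and $g_2=-z$.

In the second pass, $H=(1+2/z)I$. Therefore $u=0$ and $\bar t=z/|\zeta|$, while $|\zeta|\ge\nu z/3$ by (6). The trial point has $y=0$ and
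$$0<(1-\mu)z\le w\le\bigl(1-\mu\min\{1,\nu t_{\max}/3\}\bigr)z.$$
Step 4 accepts it. By induction, $x^k=0$ for all $k$ and $z^k\to0$. The only cut gradients that occur are $a_1$ and $a_2$, which are linearly independent.

**(b)** Let $s_1=(2,0)$, $s_2=(-1,1)$, $s_3=(4,-3)$, and
$$f(x)=\max\{s_1^Tx,\ s_2^Tx,\ s_3^Tx,\ \|x\|_\infty-t_{\max}D\},$$
with $D$ from (6) for $\omega_1=\omega_2=1$. The level sets are compact, and the three vectors $(s_i,-1)$ are linearly independent. Each $s_i$ has positive inner product with $(4,5)$, so $0\notin\operatorname{conv}\{s_1,s_2,s_3\}=\partial f(0)$. Use the subgradient $s_1$ at the origin, and start at $x^1=0$, $z^1=1$.

Suppose that the current point is $(0,z)$ with $0<z\le1$, and that the bundle consists of $s_1,\dots,s_l$ with all $g_i=-z$. This is the case at the start of the iteration, with $l=1$. By (7), $u$ is a positive multiple of
$$-\Bigl(zI+\sum_{i\le l}s_is_i^T\Bigr)^{-1}\sum_{i\le l}s_i,$$
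and hence of the vector $\hat u$ in the following table.

| $l$ | $\hat u$ | $s_1^T\hat u$ | $s_2^T\hat u$ | $s_3^T\hat u$ |
|---|---|---|---|---|
| 1 | $(-1,\ 0)$ | $-2$ | $1$ | $-4$ |
| 2 | $-(2+z,\ 6+z)$ | $-4-2z$ | $-4$ | $10-z$ |
| 3 | $-(24+5z,\ 23-2z)$ | $-48-10z$ | $1+7z$ | $-27-26z$ |

Each row has exactly one positive inner product. Also $\|y\|<t_{\max}D$, so the fourth term of $f$ is negative at $y$. Thus $f(y)>0=f(0)$, and Step 4 never accepts a point.

For $l=1,2$, either Step 5 or a null step is taken. In the latter case $\partial f(y)=\{s_{l+1}\}$ and the linearization error is zero, so $s_{l+1}$ is added with value $-z$.

For $l=3$, the trial point satisfies every cut strictly because $\mu<1$. Hence $w>s_2^Ty=f(y)$, and Step 5 is taken.

Every iteration therefore ends in Step 5, and $x^k=0$, $z^k=(1-\mu)^{k-1}$ for all $k$. ∎

In both examples $x^k=0$ throughout, so any stopping test would also return a nonstationary point.

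In (a), the cut with slope $1$ is active in the limit although $1\notin\partial f(0)$. This contradicts Lemma 4.14 of [8]. In (b), every cut comes from a subgradient at the origin, but the only affine combination of these subgradients that vanishes is
$$0=-\tfrac17s_1+\tfrac67s_2+\tfrac27s_3.$$
The nonnegative coefficients sought in Lemma 4.15 and Theorem 4.16 of [8] therefore do not exist.

### 5.2 Why a Fallback Is Needed

When $S=I$, (7) places $u$ in the span of the subgradients in the bundle. The next result shows that such directions alone cannot handle all locally Lipschitz functions with arbitrary subgradients. It uses the known existence of a 1-Lipschitz function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and $\partial\phi(t)=[-1,1]$ for every $t$ [12]. Related failures of the subgradient method are constructed in [4].

**Proposition 5.2.** *There are a locally Lipschitz $f:\mathbb R^2\to\mathbb R$ with compact level sets and $0\notin\partial f(0)$, and a choice of subgradients, with the following property. A method that starts at $0$, never accepts an increase of $f$, and evaluates only points in the span of the subgradients already received, never leaves $0$.*

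*Proof.* The function $\phi$ is constant on no interval, so the open set $\{\phi\ne0\}$ is dense. On that set $\partial|\phi|=[-1,1]$, and by upper semicontinuity the same holds everywhere. Put
$$f(x)=2|\phi(x_1)|-x_1+x_2+\|x\|^2.$$
Its level sets are compact. All terms but the first are smooth, so $\partial f(x)=\bigl([-3,1]\times\{1\}\bigr)+2x$. In particular $0\notin\partial f(0)$.

At $(t,t)$ choose the subgradient $(1+2t)(1,1)$. Every evaluated point then lies on the diagonal, where $f(t,t)\ge2t^2>f(0)$ for $t\ne0$. ∎

## 6 Conclusions

Theorem 4.16 of [8] fails for the algorithm as stated, both for smooth objectives and for convex ones. Its conclusion holds for Algorithm 3.2, which uses the same two linear systems and no quadratic program. The proof needs three lemmas and no information about the signs of $\lambda_\alpha$ or the independence of the cuts.

The correction has a price. The heights $z^k$ stay at distance $\delta$ above $f(x^k)$, and arbitrary subgradients require a fallback step. We have not tested the modified method numerically. We make no claim about the convex method of [7], or about the implementation in [8], which retains cuts across serious steps.
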